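# CAUSAL IDENTIFICATION UNDER COEFFICIENT MODULATION BY AN UNMEASURED STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the coefficients and relative noise variances of a linear structural model are log-affine in a scalar state. Three conditional covariances are known to identify the graph if the state is measured and a separation condition holds. We remove the measurement. For every separated model, any two state levels and all but finitely many third levels, the three covariances alone determine the graph, its coefficients, and the levels up to an affine map. An explicit edgewise condition eliminates all exceptional levels. Without it, at most two separated graphs fit, and an example attains two. We also replace separation by a weaker condition that is necessary for identification and, for generic weights, sufficient. Under separation and the edgewise condition, a recursive estimator recovers the graph by testing log precision rows for collinearity. In two variables, leaving the state unmeasured raises the optimal sample requirement from fourth to sixth order in the inverse imbalance.

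## 1 INTRODUCTION

Several environments can orient edges that one covariance matrix leaves undirected. Most results of this kind keep the mechanisms fixed and let the noise change (Rigobon, 2003; Rothenhäusler et al., 2015; Montagna & Locatello, 2026). Others keep the noise fixed and let the coefficients change (Zhou et al., 2022; 2023). Anonymous (2026, Theorem 5) lets both vary log-affinely with a scalar state and identifies the DAG from three conditional covariances. That criterion is a curvature in the state, so it needs the numerical state values, and even a monotone relabelling can reverse it. Is the measurement needed for identification itself?

We show that it is not, apart from finitely many exceptional levels. Our main result, Theorem 4, uses the same model class and the same number of covariances. The matrices come without state values or ranks, and each may carry an unknown scale. A competing model may assign them any states it likes. The theorem also settles how far the earlier separation assumption can be weakened: for generic weights, the only obstruction is a local configuration that we call a reversible edge.

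Two arguments give this result. First, after determinant normalization, a sink's log precision row moves along a straight line as the state changes. Collinearity can be checked without a coordinate on that line. Second, the curve of normalized precision matrices is rigid. Two models that share enough of its points must use the same state, up to an affine map.

Section 2 sets up the model and exhibits an exceptional triple. Section 3 gives the identification results, Section 4 an estimator and a matching lower bound, and Section 5 consequences for pooled data. All proofs are in Appendix A.

## 2 COEFFICIENT MODULATION AND AMBIGUITY

We use the model class of Anonymous (2026).

**Assumption 1** (modulated graph model). $G$ is a DAG on $[d]$ and $V$ is a scalar state. Given $V=v$,
$$X=B(v)X+\varepsilon,\qquad B_{ij}(v)=\beta_{ij}e^{\kappa_{ij}v},\qquad \operatorname{Cov}(\varepsilon\mid v)=Q(v)=g(v)\operatorname{diag}(\sigma_i^2e^{a_iv}),$$
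and $\mathbb E[\varepsilon\mid v]=0$. Here $\sigma_i>0$, the function $g>0$ is unrestricted, and $\beta_{ij}\ne0$ if and only if $j\to i$.

Write $\Sigma(v)=\operatorname{Cov}(X\mid v)$ and $\bar a=d^{-1}\sum_i a_i$. An edge $j\to i$ has an *imbalance* and a *drift*,
$$\eta_{ij}=2\kappa_{ij}-a_i+a_j,\qquad \theta_{ij}=\kappa_{ij}-a_i+\bar a .$$
The edge is *irredundant* if it is the only directed path from $j$ to $i$. A model is *separated* if $\eta_{ij}\neq0$ on every irredundant edge. This restates the weaker of the two separation conditions in Anonymous (2026); the stronger one requires $\eta_{ij}\ne0$ on all edges.

A model is *nonconstant* if some edge has $\kappa_{ij}\ne0$ or the $a_i$ are not all equal. Every separated model with an edge is nonconstant.

**Definition** (identifying levels). A second model, marked by primes, *fits* at distinct levels $v_1,v_2,v_3$ if $\Sigma'(w_k)=c_k\Sigma(v_k)$ for some real $w_k$ and some $c_k>0$, $k=1,2,3$. The levels *identify* the first model if every fitting model satisfying Assumption 1 has
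$$G'=G,\qquad B'(w_k)=B(v_k),\qquad Q'(w_k)=c_kQ(v_k),\qquad w_k=\alpha v_k+\alpha_0$$
for some $\alpha\ne0$ and $\alpha_0$. The competitor need not be separated.

Free state values can create an ambiguity that measured values exclude.

**Proposition 1** (an ambiguous triple). *There are separated models on $1\to2\to3$ and on $3\to2\to1$ that generate the same three covariances, at state levels with the same ranks and the same endpoints.*

A theorem without state values must therefore allow exceptions. We next show how few there are.

## 3 IDENTIFICATION FROM COVARIANCES ALONE

### 3.1 Reading the State in Two Variables

For a single edge with imbalance $\eta$, the conditional correlation $\varrho(v)$ satisfies
$$\log\frac{\varrho(v)^2}{1-\varrho(v)^2}=\text{const}+\eta v .$$
The left side is observable and does not depend on the proposed direction. If $\eta\ne0$, it supplies the missing coordinate.

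This case also shows that three levels are necessary. At two levels the reverse regression coefficients have the same sign, so they and the reverse noise variances can always be interpolated log-affinely.

### 3.2 A Collinearity Criterion for Sinks

For $R\subseteq[d]$, define the normalized marginal precision
$$P_R(v)=(\det\Sigma(v))^{1/d}\,\big(\Sigma_{RR}(v)\big)^{-1},\qquad P=P_{[d]}.$$
The determinant is always that of the full matrix. Rescaling $\Sigma$ leaves $P$ unchanged, and $P$ determines each $P_R=((P^{-1})_{RR})^{-1}$.

Let $\bar\sigma$ be the geometric mean of the $\sigma_i$. The model's *factor* is the matrix $L_{ij}(v)=\ell_{ij}e^{\mu_{ij}v}$, where
$$\ell_{ii}=\bar\sigma/\sigma_i,\quad \mu_{ii}=(\bar a-a_i)/2,\qquad \ell_{ij}=-\ell_{ii}\beta_{ij},\quad \mu_{ij}=\mu_{ii}+\kappa_{ij}\quad(j\to i),$$
and $\ell_{ij}=\mu_{ij}=0$ elsewhere. Thus $\det L(v)=1$, and on each edge
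$$\eta_{ij}=2(\mu_{ij}-\mu_{jj}),\qquad \theta_{ij}=\mu_{ij}+\mu_{ii}. \tag{1}$$

Fix levels $v_1<v_2<v_3$. For an entry of $P_R$ that is nonzero at all three, put $x_{jl}=(\log|P_{R,jl}(v_k)|)_{k=1}^3\in\mathbb R^3$. Maximizing over such entries, define
$$S_{R,j}=\max_l\,|\det(\mathbf 1,x_{jj},x_{jl})| . \tag{2}$$
This score uses no state values and is unchanged when the three matrices are permuted.

For the analysis only, let $t=(v_2-v_1)/(v_3-v_1)$ and $J_{R,j}=(1-t)x_{jj,1}+t\,x_{jj,3}-x_{jj,2}$. A set is *ancestral* if it is closed under taking parents. "First" and "last" refer to a fixed topological order of $G$.

**Lemma 2** (normalized precision rows). *Under Assumption 1, $P_R=L_{RR}^\top L_{RR}$ for every ancestral $R$. Let $j\in R$.*

*(a) If $j$ is a sink of $G[R]$, then $P_{R,jl}=L_{jj}L_{jl}$ for all $l\in R$, and $S_{R,j}=0$.*

*(b) If $i$ is the first child of $j$ in $R$, then $j\to i$ is irredundant. If also $\eta_{ij}\ne0$, then $\log P_{R,jj}$ is strictly convex and $J_{R,j}>0$.*

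*(c) If $i$ is the last child of $j$ in $R$, then $P_{R,ji}(v)=\ell_{ii}\ell_{ij}e^{\theta_{ij}v}$ and*
$$S_{R,j}\ge|\det(\mathbf 1,x_{jj},x_{ji})|=|\theta_{ij}|\,(v_3-v_1)\,J_{R,j}.$$

The convexity in (b) is due to Anonymous (2026, Lemma 4). Part (c) replaces the state measurement. When the drift is nonzero, a non-sink's own row contains an affine copy of the state, against which its diagonal is visibly curved.

### 3.3 Rigidity and the Graph Theorem

Zero drifts and balanced edges require a global argument. The identity $P=L^\top L$ defines $P(v)$ for every real $v$, whatever the support of $V$.

**Theorem 3** (rigidity of the state). *There is a number $n_d$, depending only on $d$, with the following property. Let two models satisfy Assumption 1, the first being nonconstant. If*
$$Z=\{v\in\mathbb R: P(v)=P'(w)\text{ for some }w\in\mathbb R\}$$
*has more than $n_d$ elements, then there are $\alpha\neq0$, $\alpha_0$ and a constant orthogonal matrix $O$ such that $L'(\alpha v+\alpha_0)=OL(v)$ for all $v$.*

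Neither model needs to be separated. The remaining ambiguity is a constant rotation, which would persist if the state were measured.

Call an edge $j\to i$ *reversible* if it is irredundant, $\eta_{ij}=0$, and $\eta_{il}=\eta_{jl}$ for every common parent $l$ of $i$ and $j$.

**Theorem 4** (graph identification without state values). *Let a nonconstant model satisfy Assumption 1.*

*(i) If it is separated, then for any $v_1\ne v_2$ and all but at most $d!\,n_d$ other values $v_3$, the levels $v_1,v_2,v_3$ identify it.*

*(ii) If it is separated and every edge has $\theta_{ij}\ne0$, then any three distinct levels identify it.*

*(iii) If it is separated, then at any three distinct levels the separated models that fit have at most two graphs between them.*

*(iv) Fix $G,\sigma,a,\kappa$. If no edge is reversible, the conclusion of (i) holds for all $\beta$ outside the zero set of a nonzero polynomial. If some edge is reversible, then for every $\beta$ a model with a different graph has the same $\Sigma(v)$ at every $v$.*

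**What the theorem removes.** Part (i) places no genericity condition on the parameters. A third level drawn from any atomless law identifies the model with probability one. If $d=2$, or if all noise slopes are equal, then $\theta_{ij}=\eta_{ij}/2$. In those cases the original assumption that all edges are unbalanced already gives (ii). Proposition 1 shows that the exceptions in (i) can occur and that the bound in (iii) is attained.

Part (iv) covers models far from separation. Take the complete DAG in the order $1,\dots,d$ with equal noise slopes. Set $\kappa_{i1}=1$ for even $i$, and set all other $\kappa_{ij}$ to zero. Only $\lfloor d/2\rfloor$ of the $\binom d2$ edges are unbalanced, yet none is reversible.

## 4 ESTIMATION AND STATISTICAL LIMITS

Algorithm 1 applies the score (2) to estimated covariances in $O(d^4)$ operations.

**Algorithm 1** Collinearity ordering and pruning

Input: covariance estimates $\widehat\Sigma_1,\widehat\Sigma_2,\widehat\Sigma_3$ in any order; threshold $\tau\in(0,1)$

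1. Set $R\leftarrow[d]$.
2. **While** $R\neq\emptyset$:
   - Set $\widehat P_k\leftarrow(\det\widehat\Sigma_k)^{1/d}((\widehat\Sigma_k)_{RR})^{-1}$ for $k=1,2,3$.
   - For $j\in R$, set $A_j\leftarrow\{l\in R:|\widehat P_{k,jl}|>\tau(\widehat P_{k,jj}\widehat P_{k,ll})^{1/2}\text{ for all }k\}$.
   - Set $\widehat S_j\leftarrow\max_{l\in A_j}|\det(\mathbf 1,\widehat x_{jj},\widehat x_{jl})|$, where $\widehat x_{jl}=(\log|\widehat P_{k,jl}|)_k$.
   - Choose $s\in\arg\min_j\widehat S_j$, give it the parents $A_s\setminus\{s\}$, and delete it from $R$.
3. **Return** the graph.

### 4.1 Recovery at Unknown State Levels

Assume $G$ has an edge. Let $\gamma$ be the minimum of $J_{R,j}$ over ancestral $R$ and non-sinks $j$ of $G[R]$. This is the excess curvature of Anonymous (2026). Define the relative drift and the edge strength by
$$\vartheta=\frac{\min_{j\to i}|\theta_{ij}|}{\max_{i,j}|\mu_{ij}|},\qquad \zeta=\min_k\min_{j\to i}\frac{|L_{ii}(v_k)L_{ij}(v_k)|}{\sqrt{P_{ii}(v_k)P_{jj}(v_k)}}\le1 .$$

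**Theorem 5** (finite-sample recovery). *Under the hypotheses of Theorem 4(ii), let $0<\rho\le\zeta\min\{1/12,\gamma\vartheta/256\}$. If*
$$(1-\rho)\Sigma(v_k)\preceq\widehat\Sigma_k\preceq(1+\rho)\Sigma(v_k),\qquad k=1,2,3, \tag{3}$$
*then Algorithm 1 with $\tau=4\rho$ returns $G$. Given $m$ independent centred Gaussian observations per level, the sample second moments satisfy (3) for the largest allowed $\rho$, with probability at least $1-\delta$, once*
$$m\ge C\big(d+\log(1/\delta)\big)\,\zeta^{-2}\max\{1,(\gamma\vartheta)^{-2}\},$$
*where $C$ is universal.*

When $\vartheta$ and $\zeta$ stay away from zero, this has the same order in $d$ and $\gamma$ as the measured-state guarantee (Anonymous, 2026, Theorem 6).

### 4.2 The Cost of Not Measuring the State

In two variables the drift vanishes together with the imbalance, and the resulting loss is unavoidable.

**Theorem 6** (sixth-order lower bound). *For each $\eta\in(0,1]$ there are Gaussian models $X\to Y$ and $Y\to X$ satisfying Assumption 1, both with imbalance $\eta$ and three levels in $[-1,1]$, such that the following holds. Any rule that sees $m$ independent observations from each environment, but not the levels, chooses the wrong arrow with probability at least*
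$$\tfrac12-\tfrac1{64}\sqrt m\,\eta^3$$
*under one of the models. This remains true if the ranks and the two extreme levels are revealed.*

Both models have $\gamma\asymp\eta^2$, $\vartheta\asymp\eta$ and $\zeta\asymp1$. Theorem 5 therefore attains the necessary order $\eta^{-6}$. With a measured state the optimal order is $\eta^{-4}$ (Anonymous, 2026, Theorems 6–7).

## 5 STATE INFORMATION IN POOLED DATA

So far, observations have been grouped by environment. Gaussian errors allow that information to be reduced as well.

**Corollary 7** (identification from pooled laws). *Consider models satisfying Assumption 1 with conditionally Gaussian errors, measurable $g$ and an arbitrary unknown law of $V$.*

*(a) If the true law of $V$ has three atoms that identify the model, then the marginal law of $X$ determines $G$.*

*(b) If the true model satisfies the conclusion of Theorem 4(i) and $V$ has infinite support, then $G$ is determined by the joint law of two observations that share one unobserved state and are independent given it.*

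## 6 RELATED WORK

**Heterogeneity and changing mechanisms.** The closest result is Anonymous (2026), from which we take the model, the imbalance and the convexity of precision diagonals. Its Appendix I uses determinant normalization to remove $g$. Zhou et al. (2022, Proposition 1) identify a latent covariate up to a monotone map under injectivity conditions, and Zhou et al. (2023) learn a DAG along a latent trajectory. Both assume covariate-independent noise. Constancy survives every change of state coordinate, whereas log-affinity does not; this is the difficulty addressed here. Huang et al. (2019) let coefficients and variances both evolve, and use their temporal dynamics. backShift (Rothenhäusler et al., 2015) and Montagna & Locatello (2026) identify graphs from three environments, but require invariant mechanisms.

**Precision orderings and equivalence.** Removing sinks through precision matrices appears in Ghoshal & Honorio (2018). Our shared-sink induction follows Zhou et al. (2023) and Anonymous (2026). The latter also supplies the relative-error framework of Theorem 5 and the two-point strategy of Theorem 6. Reversible edges play a role similar to covered edges (Chickering, 1995), although reversing one may add edges. Ghassami et al. (2020) use rotations of precision factors to describe equivalence for a single covariance. Corollary 7(a) rests on a variant of classical mixture identifiability (Yakowitz & Spragins, 1968), and Ritchie et al. (2020) study mixture identification from paired observations.

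## 7 CONCLUSION

Three covariances identify a separated modulated DAG together with its unmeasured state, outside finitely many third levels. Nonzero drifts remove the exceptions, and reversible edges mark the generic boundary of identification. The bound $n_d$ is not explicit. The estimator is analysed only for separated models with nonzero drifts at exact levels, and we report no experiments. We leave open whether the law of a single observation identifies the graph when the state is atomless.

## REFERENCES

Anonymous. Causal reversal and identification under coefficient modulation. Submitted to *ICLR 2027*, 2026.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. Ghassami, A. Yang, N. Kiyavash, K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

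A. Ghoshal, J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

B. Huang, K. Zhang, M. Gong, C. Glymour. Causal discovery and forecasting in nonstationary environments with state-space models. *ICML*, 2019.

F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.* 85(4):777–792, 2003.

A. Ritchie, R. A. Vandermeulen, C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. *NeurIPS*, 2020.

D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

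A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9(4):1051–1094, 1996.

S. J. Yakowitz, J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39(1):209–214, 1968.

F. Zhou, K. He, Y. Ni. Causal discovery with heterogeneous observational data. *UAI*, 2022. arXiv:2201.12392.

F. Zhou, K. He, Y. Ni. Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics* 79(4):3191–3202, 2023.

## A PROOFS FOR IDENTIFICATION AND ESTIMATION

### A.1 Tools

**Cholesky factors.** Given an order $\pi$ of $[d]$, a positive definite $P$ has a unique factorization $C^\top C$ in which $C$ has positive diagonal and $C_{ij}=0$ whenever $j$ comes after $i$. This factor $C_\pi(P)$ is real analytic in $P$. By Lemma 2, $L(v)=C_\pi(P(v))$ for any topological order $\pi$ of $G$. Hence $v\mapsto P(v)$ is injective for a nonconstant model.

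**Shared sinks.** Suppose that, for every nonempty $R$ ancestral in both $G$ and $G'$, each sink of $G'[R]$ is a sink of $G[R]$. Deleting common sinks one at a time gives a common topological order. If $P'(w_k)=P(v_k)$, it follows that $L'(w_k)=L(v_k)$. This gives $G'=G$, and the formulas
$$B=I-\operatorname{diag}(L)^{-1}L,\qquad Q=(\det\Sigma)^{1/d}\operatorname{diag}(L)^{-2} \tag{4}$$
give the required equalities for $B'$ and $Q'$. Taking logarithms of the absolute value of a nonconstant entry shows that $w_k=\alpha v_k+\alpha_0$ with $\alpha\ne0$. To prove identification of a nonconstant model, it thus suffices to verify this sink property.

**Exponential sums.** An *exponential sum* is a finite real linear combination of functions $e^{\nu v}$ with $\nu\in\mathbb R$. Distinct exponentials are linearly independent on any interval. An exponential sum that is bounded on $\mathbb R$ is constant, as one sees from its largest and smallest exponents.

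**O-minimality.** The ordered real field with exponentiation is o-minimal (Wilkie, 1996). We use the following consequences for its definable sets (van den Dries, 1998, Chapters 3–4).

- The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.
- If a definable set projects into a set of dimension at most $p$ with fibres of dimension at most $q$, it has dimension at most $p+q$. Projections do not increase dimension.
- Definable sets are Borel, and those of less than full dimension are Lebesgue null.

### A.2 Proof of Proposition 1

Put $h(y)=\frac25y^{-3/2}(1+y)$ and
$$K(x,y)=\begin{pmatrix}x&-1&0\\-1&\frac{1+x+y}{xy}&-1\\0&-1&y\end{pmatrix}.$$
Take the chain $1\to2\to3$ with
$$B_{21}=\tfrac25e^{-v/2},\qquad B_{32}=e^{-v},\qquad Q=\operatorname{diag}\big(\tfrac52e^{3v/2},\tfrac25e^{-v/2},e^{-v}\big).$$
Its imbalances are $1$ and $-3/2$, and direct multiplication shows that its precision is $K(h(e^v),e^v)$. Exchanging variables 1 and 3 and negating the state gives a separated chain $3\to2\to1$ with precision $K(e^{-w},h(e^{-w}))$.

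Since $h(1/4)=4$ and $h(4)=1/4$, there is $z\in(1/4,4)$ with $h(z)=z$. The first model at $(-\log4,\log z,\log4)$ and the second at $(-\log4,-\log z,\log4)$ both give $K(4,1/4)$, $K(z,z)$, $K(1/4,4)$. □

### A.3 Proof of Lemma 2

Acyclicity gives $\det\Sigma=\det Q$, so $(\det\Sigma)^{1/d}=g\bar\sigma^2e^{\bar av}$. For ancestral $R$ we have $X_R=B_{RR}X_R+\varepsilon_R$, hence
$$\Sigma_{RR}^{-1}=(I-B_{RR})^\top Q_{RR}^{-1}(I-B_{RR}).$$
Multiplying by $(\det\Sigma)^{1/d}$ yields
$$P_{R,jl}(v)=\sum_{r\in R}\ell_{rj}\ell_{rl}\,e^{(\mu_{rj}+\mu_{rl})v}. \tag{5}$$

(a) For a sink, only $r=j$ contributes. Every $x_{jl}$ then lies in the span of $\mathbf 1$ and $\mathbf v=(v_1,v_2,v_3)$, so the determinants in (2) vanish.

(b) Another directed path from $j$ to $i$ would stay in $R$ and begin with an earlier child, so none exists. By (5), the second derivative of $\log P_{R,jj}$ is the variance of the exponents $2\mu_{rj}$ under weights proportional to $L_{rj}(v)^2$. It is nonnegative, and by (1) it is positive if $\eta_{ij}\ne0$.

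(c) A nonzero term of $P_{R,ji}$ requires $\ell_{rj}\ne0$, so $r$ is no later than $i$. It also requires $\ell_{ri}\ne0$, so $r$ is no earlier than $i$. Thus $r=i$, and $x_{ji}\in\theta_{ij}\mathbf v+\mathbb R\mathbf 1$. Finally, expansion gives $\det(\mathbf 1,\mathbf v,x_{jj})=(v_3-v_1)J_{R,j}$. □

### A.4 Proof of Theorem 3

*Step 1: agreement on an interval.* The sets $Z$ form a definable family indexed by $(\ell,\mu,\ell',\mu')$. Choose $n_d$ to bound their number of components. If $|Z|>n_d$, then $Z$ contains an open interval $\mathcal I$. Since $P$ is injective, the second model is nonconstant, so $P'$ is injective too. There is therefore a unique function $f$ on $\mathcal I$ with $P'(f(v))=P(v)$, and it is injective.

Let $\pi'$ be a topological order of $G'$. Then $L'(f(v))=C_{\pi'}(P(v))$. Taking the logarithm of the absolute value of a nonconstant entry of $L'$ shows that $f$ is analytic.

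For a final segment $T$ of $\pi'$, the columns of $L'$ indexed by $T$ vanish outside the rows $T$. The exponential sum $D_T(v)=\det P_{TT}(v)$, a principal minor of the full matrix $P$, therefore satisfies
$$D_T(v)=c_Te^{\lambda_Tf(v)}\quad(v\in\mathcal I),\qquad c_T>0,\quad\lambda_T=2\sum_{j\in T}\mu'_{jj}. \tag{6}$$
We show that $f$ is affine, in two cases.

*Step 2: some $\mu'_{jj}$ is nonzero.* Then some $\lambda_T\neq0$. Negating the second model's state if necessary, assume $\lambda_T>0$. Because $\sum_j\mu'_{jj}=0$, there is a node $j$ with $\mu'_{jj}<0$. On $\mathcal I$,
$$P_{jj}(v)=\sum_r(\ell'_{rj})^2e^{2\mu'_{rj}f(v)}. \tag{7}$$

Suppose the entire function $D_T$ has a complex zero. Fix $v_0\in\mathcal I$, let $z_0$ be a zero nearest to $v_0$, and let $U$ be the open disc with centre $v_0$ and radius $|z_0-v_0|$. On $U$, the formula $f=\lambda_T^{-1}\log(D_T/c_T)$ extends $f$ holomorphically, and (7) persists by the identity theorem. As $z\to z_0$ in $U$, we have $\operatorname{Re}f(z)\to-\infty$.

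Let $\mu_*$ be the least $\mu'_{rj}$ with $\ell'_{rj}\ne0$, so $\mu_*\le\mu'_{jj}<0$. The right side of (7) equals $e^{2\mu_*f(z)}(c_*+o(1))$, where $c_*>0$ is a sum of squares. Its modulus diverges, although the left side is entire. This is a contradiction.

Thus $D_T$ has no zeros. By Hadamard's factorization theorem, a zero-free entire function of order at most one is the exponential of an affine function. Equation (6) now shows that $f$ is affine.

*Step 3: every $\mu'_{jj}$ is zero.* By (6), each $D_T$ is constant on $\mathcal I$, hence on $\mathbb R$. The Cauchy–Binet formula gives
$$D_T(v)=\sum_{|A|=|T|}\big(\det L_{AT}(v)\big)^2 .$$
Each minor is a bounded exponential sum, so it is constant. These minors determine the span $U_T$ of the columns of $L(v)$ indexed by $T$. That span is therefore independent of $v$.

On $\mathcal I$, the matrix $O(v)=L'(f(v))L(v)^{-1}$ is orthogonal and continuous. It maps $U_T$ onto the coordinate subspace $\mathbb R^T$ for every final segment $T$. Only $2^d$ orthogonal matrices map one given complete flag to another, so $O(v)$ is constant.

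It follows that $L'(f(u))^\top L'(f(v))=L(u)^\top L(v)$ for $u,v\in\mathcal I$. Taking traces,
$$F(f(u)+f(v))=H(u+v),\qquad H(x)=\sum_{i,j}\ell_{ij}^2e^{\mu_{ij}x},\quad F(x)=\sum_{i,j}(\ell'_{ij})^2e^{\mu'_{ij}x}.$$
Differentiate in $u$ and in $v$, writing dots for derivatives:
$$\dot F(f(u)+f(v))\,\dot f(u)=\dot H(u+v)=\dot F(f(u)+f(v))\,\dot f(v).$$
The first model is nonconstant, so $H$ is strictly convex and $\dot H$ has at most one zero. Hence $\dot f(u)=\dot f(v)$ on a dense subset of $\mathcal I^2$, and $f$ is affine.

*Step 4: the rotation.* In both cases $f(v)=\alpha v+\alpha_0$, with $\alpha\ne0$ by injectivity. Analyticity gives $P'(\alpha v+\alpha_0)=P(v)$ on all of $\mathbb R$. Thus $L'(\alpha v+\alpha_0)L(v)^{-1}$ is orthogonal for every real $v$. Its entries are exponential sums because $\det L=1$. They are bounded, hence constant. □

### A.5 Proof of Theorem 4

Any fitting model has $P'(w_k)=P(v_k)$. These three matrices are distinct, so the $w_k$ are distinct.

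*Part (i).* Fix $v_1\ne v_2$ and an order $\pi'$. Consider a model with topological order $\pi'$ that matches $P(v_1)$ and $P(v_2)$. After an affine change of its state, $w_1=0$ and $w_2=1$. Then $L'(0)=C_{\pi'}(P(v_1))$ and $L'(1)=C_{\pi'}(P(v_2))$. These values determine each entry $\ell'_{ij}e^{\mu'_{ij}w}$. So each order contributes at most one factor, and hence at most one set $Z$.

Let $E$ be the union of those sets $Z$ that have at most $n_d$ elements. Then $|E|\le d!\,n_d$. If $v_3\notin E$, Theorem 3 applies to every model that fits at $v_1,v_2,v_3$, and gives $P'(\alpha v+\alpha_0)=P(v)$ for all $v$.

Let $R$ be ancestral in both graphs, and let $j$ be a sink of $G'[R]$. By Lemma 2(a) for the second model,
$$\text{every entry in row $j$ of $P_R(v)$ is zero or a single exponential.} \tag{8}$$
If $j$ had a child in $G[R]$, separation and Lemma 2(b) would make $\log P_{R,jj}$ strictly convex, contradicting (8). The shared-sink argument of A.1 completes the proof.

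*Part (ii).* Let $R$ be ancestral in both graphs, and let $j$ be a sink of $G'[R]$. The score $S_{R,j}$ depends only on the three matrices, and it is zero by Lemma 2(a) for the second model. If $j$ had a child in $G[R]$, Lemma 2(b)–(c) would give $S_{R,j}>0$. Apply the shared-sink argument again.

*Part (iii).* Let $u_{R,j}$ be the class of $x_{jj}$ in the plane $\mathbb R^3/\mathbb R\mathbf 1$. A separated fitting model defines the line $\Lambda$ spanned by the class of $(w_1,w_2,w_3)$. The gap $J$, computed at that model's sorted levels, is a linear functional on the plane with kernel $\Lambda$. By Lemma 2, on each of its ancestral sets the sinks have $u_{R,j}\in\Lambda$, and the non-sinks lie strictly on one common side of $\Lambda$. Two separated fitting models with the same line therefore have the same graph, by the shared-sink argument.

Starting from $R=[d]$, repeatedly delete a node with $u_{R,j}=0$ while one exists. Such a node is a sink in every separated fitting model, so $R$ stays ancestral in all of them. If $R$ becomes empty, these models share a topological order and hence a graph.

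Otherwise all remaining $u_{R,j}$ are nonzero. Each line $\Lambda$ contains one of them and bounds a closed half-plane containing all of them. Suppose there were three distinct lines, containing the vectors $u^1,u^2,u^3$ respectively. These vectors are pairwise independent, so $b_1u^1+b_2u^2+b_3u^3=0$ with all $b_k\ne0$. Two coefficients, say $b_1$ and $b_2$, have the same sign. Then $u^1$ and $u^2$ lie strictly on opposite sides of the third line, a contradiction.

*Part (iv), sufficiency.* The proof of (i) did not use separation before (8). Suppose the node $j$ in (8) has first child $i$ in $G[R]$. By Lemma 2(b), the edge $j\to i$ is irredundant and must have $\eta_{ij}=0$. Since it is not reversible, some common parent $l$ has $\eta_{il}\neq\eta_{jl}$.

In the sum (5) for $P_{R,jl}$, the terms $r=i$ and $r=j$ are both present. By (1), their exponents differ by $(\eta_{il}-\eta_{jl})/2\ne0$. The coefficient of each present term $r$ is a nonconstant monomial in row $r$ of $\beta$, so different terms cannot cancel identically. The total coefficient of each of these two exponentials is thus a nonzero polynomial in $\beta$.

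Take the product of these polynomials over the finitely many such $(R,j,l)$. Where the product is nonzero, $P_{R,jl}$ contains two distinct exponentials, contradicting (8). Hence $j$ is a sink of $G[R]$, as required.

*Part (iv), necessity.* Let $j\to i$ be reversible. By irredundancy, the proper ancestors of $i$ other than $j$ form an ancestral set. Listing them first gives a topological order in which $j$ immediately precedes $i$.

Whenever rows $j$ and $i$ of $L$ are both nonzero in a column, their exponents there agree. Indeed, by (1), this follows in column $j$ from $\eta_{ij}=0$, and in the column of a common parent $l$ from $\eta_{il}=\eta_{jl}$. Put $b=(\ell_{jj}^2+\ell_{ij}^2)^{1/2}$ and rotate these two rows, leaving the others unchanged:
$$L'_{j\cdot}=\frac{\ell_{jj}L_{j\cdot}+\ell_{ij}L_{i\cdot}}{b},\qquad L'_{i\cdot}=\frac{\ell_{jj}L_{i\cdot}-\ell_{ij}L_{j\cdot}}{b}.$$
Then $L'^\top L'=P$, and every entry of $L'$ is zero or a single exponential. Moreover,
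$$L'_{ij}=0,\qquad L'_{ji}=\ell_{ij}L_{ii}/b\ne0,\qquad L'_{jj}=be^{\mu_{jj}v}>0,\qquad L'_{ii}=\ell_{jj}L_{ii}/b>0 .$$
So $L'$ is triangular in the order with $i$ and $j$ exchanged. Formula (4) turns it into a model satisfying Assumption 1, with the same $\Sigma(v)$ and with the edge $i\to j$. □

### A.6 Proof of Theorem 5

*Step 1: entrywise errors.* By (3), the ratio $(\det\widehat\Sigma_k/\det\Sigma(v_k))^{1/d}$ lies in $[1-\rho,1+\rho]$. Restrict (3) to any $R$ and invert. Suppressing $k$, we obtain
$$\tfrac{1-\rho}{1+\rho}P_R\preceq\widehat P\preceq\tfrac{1+\rho}{1-\rho}P_R .$$
Since $\rho\le1/12$, this gives $\|P_R^{-1/2}(\widehat P-P_R)P_R^{-1/2}\|\le3\rho$. Hence
$$|\widehat P_{jl}-P_{R,jl}|\le3\rho\,(P_{R,jj}P_{R,ll})^{1/2}.$$

*Step 2: thresholding.* Let $R$ be ancestral. Call an entry *strong* if $|P_{R,jl}|\ge\zeta(P_{R,jj}P_{R,ll})^{1/2}$ at all three levels. Equation (5) gives $P_{R,jj}\le P_{jj}$. By Lemma 2, the diagonal entries, the entries from a sink to its parents, and the entry from a non-sink to its last child are therefore strong.

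A zero entry has estimated normalized magnitude at most $3\rho/(1-3\rho)\le\tau$, so it is discarded. A strong entry has estimated normalized magnitude at least $(\zeta-3\rho)/(1+3\rho)\ge3\zeta/5>\tau$, so it is kept. In particular, $A_s\setminus\{s\}$ is the parent set of each sink $s$. A strong entry has relative error at most $3\rho/\zeta\le1/4$, so its log magnitude has error at most $\epsilon=4\rho/\zeta$.

*Step 3: ordering.* Put $M=(v_3-v_1)\max|\mu_{ij}|$ and $\Gamma=\gamma\vartheta M$. For the three kinds of strong entries just listed, the log magnitude has derivative at most $2\max|\mu_{ij}|$ in absolute value. It thus varies by at most $2M$ across the levels. Now
$$\det(\mathbf 1,x,y)=(x_2-x_1)(y_3-y_1)-(x_3-x_1)(y_2-y_1).$$
The determinants formed from these entries have magnitude at most $8M^2$ and are estimated within $16M\epsilon+8\epsilon^2$.

At a non-sink, Lemma 2(c) provides such a determinant of magnitude at least $\Gamma$. In particular $\Gamma\le8M^2$. The assumption on $\rho$ gives $\epsilon\le\Gamma/(64M)\le M/8$, so the estimation error is at most $17M\epsilon<\Gamma/2$. Sinks therefore have $\widehat S_j<\Gamma/2$ and non-sinks have $\widehat S_j>\Gamma/2$. Each iteration deletes a true sink with its correct parents and leaves an ancestral set. Induction proves recovery.

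*Step 4: sampling.* With probability at least $1-2e^{-u^2/2}$, all singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+u$ of $\sqrt m$ (Vershynin, 2012, Corollary 5.35). Take $u=\sqrt{2\log(6/\delta)}$ and a union bound over the levels. Then (3) holds with probability at least $1-\delta$ once $(\sqrt d+u)/\sqrt m\le\rho/3$. Substituting the largest allowed $\rho$ gives the stated sample size. □

### A.7 Proof of Theorem 6

Let $\lambda=1+\eta/2$ and $c=2\cosh(\eta/2)$.

The forward model has coefficient $e^{\lambda v}$, noise variances $q_X=e^{-v}$ and $q_Y=e^v$, and levels $(-1,0,1)$. The reverse model has coefficient $c^{-1}e^{-w}$, noise variances $q'_Y=ce^{\lambda w}$ and $q'_X=c^{-1}e^{-\lambda w}$, and levels $(-1,w_2,1)$, where
$$w_2=-\lambda^{-1}\log\cosh(\eta/2)\in[-\eta^2/8,0].$$
Both models have imbalance $2\lambda-2=\eta$ and covariance determinant one. Their covariances are determined by
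$$\Sigma_{YY}=2\cosh(\eta v/2)e^{\lambda v},\quad \Sigma_{XY}=e^{\eta v/2},\qquad \Sigma'_{YY}=ce^{\lambda w},\quad\Sigma'_{XY}=e^{\eta w/2}.$$
The laws therefore agree at both extreme levels.

At the middle level, $Y\sim N(0,2)$ in both models. The conditional laws of $X$ given $Y$ are $N(Y/2,1/2)$ and $N(sY/2,1/2)$, where $s=e^{\eta w_2/2}$ and $0\le1-s\le\eta^3/16$. The Kullback–Leibler divergence between the full samples is thus
$$m(1-s)^2/2\le m\eta^6/512 .$$
By Pinsker's inequality, their total variation distance is at most $\sqrt m\,\eta^3/32$. The larger error probability of any test is at least $(1-\mathrm{TV})/2$. □

### A.8 Proof of Corollary 7

(a) The characteristic function of $X$ at $\sqrt{2s}\,\xi$ is $\mathbb E e^{-s\,\xi^\top\Sigma(V)\xi}$. It determines the law of $\xi^\top\Sigma(V)\xi$ for each $\xi$. A nonzero quadratic form vanishes only on a null set. With $\phi$ the standard Gaussian density, Fubini's theorem therefore gives, for every symmetric $A$,
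$$\Pr\{\Sigma(V)=A\}=\int\Pr\{\xi^\top\Sigma(V)\xi=\xi^\top A\xi\}\,\phi(\xi)\,d\xi .$$
Two models with the same pooled law thus have the same covariance atoms. In particular, the competitor fits at the three identifying levels, so $G'=G$.

(b) We may assume $d\ge2$. The joint characteristic function at $(\xi_1,\xi_2)$ is
$$\mathbb E\exp\{-\tfrac12\operatorname{tr}[\Sigma(V)(\xi_1\xi_1^\top+\xi_2\xi_2^\top)]\}.$$
For any $W\in\mathbb R^{d\times2}$, it determines the Laplace transform of $W^\top\Sigma(V)W$ on the positive semidefinite cone, and hence its law.

Suppose a competitor has the same joint law. For each $W$ and almost every $v$ under the true state law, there are then $c>0$ and $w\in\mathbb R$ with
$$W^\top A(c,w)W=0,\qquad A(c,w)=P(v)^{-1}-cP'(w)^{-1}. \tag{9}$$
The set of pairs $(v,W)$ for which (9) is solvable is definable, hence Borel. By Fubini's theorem, for almost every $v$, equation (9) is solvable for Lebesgue-almost every $W$.

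We show that this fails whenever $v\notin Z$, with $Z$ as in Theorem 3. For such $v$, the matrix $A(c,w)$ is never zero, since $\det P=\det P'=1$ would force $c=1$. Consider the definable set of solutions $(c,w,W)$ with $W$ of rank two, and split it into two parts.

- If $A(c,w)$ is invertible, then $AW$ has rank two. The derivative $\Delta\mapsto\Delta^\top AW+W^\top A\Delta$ maps onto the symmetric $2\times2$ matrices. The fibre over $(c,w)$ has dimension at most $2d-3$, and the base has dimension at most two.
- For each $w$, at most $d$ values of $c$ make $A(c,w)$ singular, so these pairs form a set of dimension at most one. Both columns of $W$ lie in the zero set of a nonzero quadratic form, so each fibre has dimension at most $2d-2$.

Both parts have dimension at most $2d-1$. Their projections to $W$ are null, as is the set of $W$ of rank below two. Hence $V\in Z$ almost surely.

Since $V$ has infinite support, $Z$ is infinite. Choose $v_1\ne v_2$ in $Z$ and a nonexceptional third level in $Z$. The competitor fits at these identifying levels, so $G'=G$. □
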